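# ON THE MINIMIZATION OF MULTINOMIAL TAILS IN LARGE SAMPLES OF NON-IDENTICAL TRIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Gupta-Nagel lower tail $P(N_1\le \min_{j\ge2}N_j+r)$ when the $n$ trials are independent but each has its own cell probabilities, and cell 1 is least probable only on average. For every fixed number of cells $k\ge3$ and all sufficiently large $n$, we prove that the equal probability configuration is an exact minimizer, simultaneously for all amplitudes $r$ at which its tail is at least $1/2$. The bound on $n$ is not explicit. No constant below $1/2$ serves for all $k$: at any smaller nominal level, the guaranteed probability of a correct selection tends to zero as first $n$ and then $k$ grow. The theorem also fails if even one of the $k-1$ comparisons defining the tail is omitted.

Keywords: multinomial distribution, lower tail, subset selection, least favorable configuration, Poisson multinomial distribution, Hoeffding's theorem, Ehrhard's inequality

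## 1. INTRODUCTION TO THE PROBLEM

The rule of Gupta and Nagel (1967) retains each cell whose frequency exceeds the smallest one by at most $r$. Its probability of retaining the least probable cell is a multinomial lower tail, whose minimization is the subject of Gastaldi (2005). Both papers assume that all trials have the same law. For stratified or drifting data this is not so, and the natural target is the cell with the smallest *expected frequency*. We ask whether the usual calibration of $r$ survives.

Let $e_1,\dots,e_k$ be the unit vectors and $u=(1/k,\dots,1/k)$. An *array* is a list $\Theta=(\theta^1,\dots,\theta^n)$ of probability vectors, called rows. The trials $\xi_t$ are independent, with $P(\xi_t=e_a)=\theta^t_a$. Put $N=\sum_t\xi_t$ and $\mu=\sum_t\theta^t$. The array is *admissible* if $\mu_1\le\mu_j$ for all $j$. The *equal array* $\Theta_0$ has all rows equal to $u$.

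**Problem.** Given $0\le r<n$, is the tail

$$\tau_r(\Theta)\equiv P\Big(N_1\le\min_{j=2,\dots,k}N_j+r\Big)\qquad[1.1]$$

minimized over all admissible arrays at $\Theta_0$?

**Remarks**

With identical rows, this is the question in the Gupta-Nagel conjecture. In our problem, cell 1 may be the most probable cell in some of the trials.

The binomial case is classical. Hoeffding (1956, Theorem 4) proved that a sum $S$ of $n$ independent indicators with $ES=np$ satisfies

$$P(S\le h)\ge P(\mathrm{Bin}(n,p)\le h)\quad\text{for integers }h\ge np.\qquad[1.2]$$

This gives a positive answer for $k=2$, $r\ge1$.

For $k\ge3$ we cannot treat the comparisons $N_1\le N_j+r$ one at a time, since separately they lack the required property (Section 4). A normal approximation is also insufficient. It cannot distinguish $\Theta_0$ from nearby arrays, and it gives no exact inequality. We show instead that, for large $n$ and levels $\tau_r(\Theta_0)\ge 1/2$, a certain quadratic form is positive definite at every minimizing array, apart from the few largest values of $r$, which [1.2] covers. This forces the array to be $\Theta_0$.

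Section 2 gives the tools. Section 3 proves the theorem and the sharpness of $1/2$. Section 4 treats other tails. Sections 5, 6 and 7 give the background, an informal explanation and an example.

## 2. PRELIMINARY RESULTS

**Notation**

Throughout, $k\ge3$, and $\varphi,\Phi$ are the standard normal density and distribution function. The wrong-selection zone is

$$W=\bigcup_{j\ge2}W_j,\qquad W_j=\{y: y_1-y_j\ge r+1\}.$$

Let $H=\{v\in\mathbb R^k:\sum v_a=0\}$, and let $G$ be centered Gaussian on $H$ with covariance $I/k$. The open convex sets

$$K(c)=\{y\in H:y_1-y_j<c\text{ for all }j\ge2\}=K(0)+c(e_1-u)$$

contain no line. We have $N\notin W$ if and only if $(N-nu)/\sqrt n\in K((r+1)/\sqrt n)$.

For two distinct trials $t,t'$, put $X=N-\xi_t-\xi_{t'}$ and

$$Q_{ab}=P(X+e_a+e_b\in W),\qquad Q(v)=\sum_{a,b}Q_{ab}v_av_b\quad(v\in H).\qquad[2.1]$$

Lemmas 1.A and 2 hold for an arbitrary set $W$.

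**Lemma 1** (*averaging two rows*).

A) If rows $t,t'$ are $\theta+v$ and $\theta-v$, replacing both by $\theta$ preserves $\mu$ and adds $Q(v)$ to $P(N\in W)$.

B) If $\Theta$ minimizes [1.1] among admissible arrays and $Q$ is positive definite for every pair of trials, then $\Theta=\Theta_0$.

**Proof of Lemma 1.**

Part A follows from $P(N\in W)=\sum Q_{ab}\theta^t_a\theta^{t'}_b$.

In B, part A shows that all rows equal some $\theta$. This $\theta$ maximizes the multinomial probability of $W$ over $\{\theta:\theta_1=\min_a\theta_a\}$, a simplex with vertices $u,e_2,\dots,e_k$. The Hessian at $\theta$ is $n(n-1)Q$, so $\theta$ is a vertex. The probability is zero at each $e_j$ and positive at $u$. ∎

**Notation: *marked trials***

Replace rows $t,t'$ by $u$ and mark these two trials. Call another trial *eligible* if its row $\theta$ has all entries at least $1/(2k)$. Generate each eligible trial by a fair coin: either mark it and draw from $u$, or draw from $2\theta-u$. Its law is unchanged. Let $N'$ be the resulting frequencies, $U$ the frequencies of the marked trials, and $m\ge2$ their number.

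**Lemma 2.**

$$Q(v)=k^2E\left[1_W(N')\,\frac{(v\cdot U)^2-\sum_av_a^2U_a}{m(m-1)}\right].\qquad[2.2]$$

**Proof of Lemma 2.**

With rows $t,t'$ uniform, $Q(v)=k^2E[1_W(N')(v\cdot\xi_t)(v\cdot\xi_{t'})]$. Given the marks, the marked trials are exchangeable. Average over their ordered pairs. ∎

**Lemma 3.**

Let $K\subset H$ be open and convex, contain no line, and satisfy $P(G\in K)\ge1/2$.

A) If $V$ is centered Gaussian on $H$, with $\mathrm{Cov}\,V\le I/k$ and $\mathrm{Cov}\,V\ne I/k$, then $P(V\in K)>P(G\in K)$.

B) For every unit $v\in H$, we have $E[1_K(G)(k(v\cdot G)^2-1)]<0$.

**Proof of Lemma 3.**

Since $\dim H\ge2$, the set $K$ is not a half-space, and hence $0\in K$. This settles A for $V=0$.

Let $V\neq0$ be any centered Gaussian vector on $H$, with support $L$, and put

$$g(y)=\Phi^{-1}(P(V+y\in K)).$$

Ehrhard (1983) proved that $\Phi^{-1}(P(V\in\cdot))$ is concave under Minkowski combinations of nonempty convex subsets of $L$. Thus $g$ is concave. It is finite near $0$, and it is never $+\infty$ because $K$ contains no line.

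*Claim: if $w\ne0$ and $L\not\subset\mathbb Rw$, then $t\mapsto g(tw)$ is not affine on $\mathbb R$.*

Suppose $g(tw)=\beta_0+\beta t$. Changing the sign of $w$, assume $\beta\ge0$. Since $P(V+tw\in K)$ does not vanish as $t\to\infty$, $w$ is a recession direction of $K$. If $\beta=0$, so is $-w$, which is excluded. Hence $\beta>0$, and

$$\psi(y)=\inf\{t:y+tw\in K\}$$

is a convex function for which $\psi(V)$ is normal with variance $\beta^{-2}$. In particular, $\psi$ is finite on $L$.

Comparing upper tails, every affine minorant $\ell$ of $\psi$ on $L$ has $\mathrm{Var}\,\ell(V)\le\beta^{-2}$. In coordinates making $V$ standard, this says $|\nabla\psi|\le1/\beta$ almost everywhere. So equality holds in the Gaussian Poincaré inequality $\mathrm{Var}\,\psi\le E|\nabla\psi|^2$, and $\psi$ is affine on $L$. For $y\in L\setminus\mathbb Rw$, the points $sy+(\psi(sy)+1)w$, $s\in\mathbb R$, then form a line in $K$. This proves the claim.

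**A.** Write $G=V+Y$, with $Y\neq0$ Gaussian and independent of $V$. Choose $b$ such that $g(y)\le g(0)+b\cdot y$. Then

$$P(G\in K)=E\Phi(g(Y))\le E\Phi(g(0)+b\cdot Y)=\Phi\left(\frac{g(0)}{\sqrt{1+\mathrm{Var}(b\cdot Y)}}\right).$$

Equality would make $g$ affine on the support of $Y$. That support and $L$ span $H$, so the claim excludes equality. As $P(G\in K)\geq1/2$, it follows that $g(0)>0$ and $P(G\in K)<\Phi(g(0))$.

**B.** Write $G=V+Zw$, with $w=v/\sqrt k$ and $Z=\sqrt k\,v\cdot G$. Put $f(t)=\Phi(g(tw))$, so that $Ef(Z)=\Phi(\lambda)$ with $\lambda\ge0$. Since $0\le f<1$, $f$ is not the indicator of a half-line, and therefore $EZf(Z)=\rho\varphi(\lambda)$ with $|\rho|<1$. The function

$$f_0(t)=\Phi\big((\lambda+\rho t)/\sqrt{1-\rho^2}\big)$$

has the same two moments, and $E(Z^2-1)f_0(Z)=-\rho^2\lambda\varphi(\lambda)\le0$.

By the claim, $f-f_0$ is not almost everywhere zero. By concavity, $\{f>f_0\}$ is an interval. Orthogonality to $1$ and $t$ forces it to have finite endpoints $t_1<t_2$. Hence

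$$E(Z^2-1)(f-f_0)(Z)=E(Z-t_1)(Z-t_2)(f-f_0)(Z)<0.\quad∎$$

**Lemma 4.**

Let $n\to\infty$, with $\mu=nu+o(\sqrt n)$ and $\sum_t|\theta^t-u|^2=o(n)$. Suppose that $N\notin W$ means $(N-nu)/\sqrt n\in K+y_n$, where $K\subset H$ is open and convex and $y_n\to0$. Then, for any choice of pairs of trials and any $v_n\to v$ in $H$,

$$nQ(v_n)\to-kE\big[1_K(G)(k(v\cdot G)^2-|v|^2)\big]=-\frac{d^2}{d\varepsilon^2}P(G+\varepsilon v\in K)\Big|_{\varepsilon=0}.\qquad[2.3]$$

**Proof of Lemma 4.**

All but $o(n)$ trials are eligible. Hence $m/n\to1/2$ in probability, and $P(m<n/3)$ is exponentially small. By the central limit theorem,

$$n^{-1/2}\big(U-mu,\ N'-U-(n-m)u\big)\Rightarrow(G',G'')/\sqrt2,$$

where $G',G''$ are independent copies of $G$. Put $G=(G'+G'')/\sqrt2$.

Since $E(v_n\cdot U)^4=O(n^2)$, the integrand in [2.2], multiplied by $n$, is uniformly integrable. Thus

$$nQ(v_n)\to2k^2E\big[1_{H\setminus K}(G)\big((v\cdot G')^2-|v|^2/k\big)\big].$$

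Conditioning on $G$ replaces the last factor by $\frac12((v\cdot G)^2-|v|^2/k)$, which has mean zero. This gives the limit. Differentiating the Gaussian density gives its second form. ∎

## 3. MAIN RESULTS

**Theorem 1.**

For each $k\ge3$ there are $\alpha_k<1/2$ and $n_0(k)$ with the following property. If $n\ge n_0(k)$, $0\le r<n$ and $\tau_r(\Theta_0)\ge\alpha_k$, then

$$\tau_r(\Theta)\ge\tau_r(\Theta_0)\quad\text{for every admissible array }\Theta.\qquad[3.1]$$

If also $r\le n-k$, equality holds only for $\Theta=\Theta_0$.

Large amplitudes require one more lemma. From now on,

$$d=n-r-1,\qquad w^t=\theta^t-u,\qquad\Delta=n/k-\mu_1\ge0.$$

Admissibility gives $|\mu_a-n/k|\le k\Delta$ for every $a$. The symbol $c_0$ denotes positive constants independent of $n$.

**Notation: *tilted trials***

Suppose $r/\sqrt n\to\infty$ and $d\to\infty$. Define $x\in(0,1)$ by

$$n(1-x^2)=(r+1)D,\qquad D=1+(k-2)x+x^2,$$

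and assume $x\to x_0\in[0,1]$. Put

$$\kappa=1-x,\quad\sigma^2=n\,\frac{(k-2)x+4x^2+(k-2)x^3}{D^2},\quad\Lambda=\kappa\sigma,\quad\Gamma=x^{-d}(D/k)^n.$$

Then $\sigma^2\asymp nx\asymp d$ and $\Lambda^2\asymp d(r+1)^2/n^2\to\infty$.

For $j\ge2$, give score $0$ to cell 1, score $2$ to cell $j$, and score $1$ to the other cells. The total score is $Y_j=n-N_1+N_j$, and $N\in W_j$ means $Y_j\le d$. Let $z^j_a$ be $x$ raised to the score of cell $a$. Under $P_j$, the trials are independent with probabilities $\theta^t_az^j_a/(\theta^t\cdot z^j)$. Then

$$\frac{dP}{dP_j}=\Gamma R_j\,x^{d-Y_j},\qquad R_j=\prod_t(1+\varepsilon_{tj}),\qquad\varepsilon_{tj}=\frac{k\kappa}{D}(w^t_1-xw^t_j).\qquad[3.2]$$

For an admissible array, $\sum_t(w_1^t-xw_j^t)\le-\kappa\Delta$. Since $\log(1+\varepsilon)\le\varepsilon-c_0\varepsilon^2$ on $(-1,k)$,

$$\log R_j\le-\kappa^2\Delta-c_0\sum_t\varepsilon_{tj}^2\le0.\qquad[3.3]$$

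In particular, $dP/dP_j\le\Gamma R_j\le\Gamma$ on $\{N\in W_j\}$.

Let $\sigma_j^2=\mathrm{Var}_jY_j$ and $\zeta_j=(d-E_jY_j)/\sigma_j$. At $\Theta_0$ we have $R_j=1$, $\zeta_j=0$ and $\sigma_j=\sigma$. Call $j$ *active* if $R_j\ge\Lambda^{-2}$.

**Lemma 5.**

Consider a sequence of admissible arrays as above, with a fixed set of $\nu\ge1$ active cells. For each active $j$:

A) $\Delta+\sum_t(w_1^t-xw_j^t)^2=o(\sigma^2)$.

B) $\dfrac{\nu}{k-1}-o(1)\le\dfrac{\sigma_j^2}{\sigma^2}\le1+o(1)$.

C) $P(N\in W_j)=\Gamma R_j\,\dfrac{\varphi(\zeta_j)+o(1)}{\kappa\sigma_j}$.

D) If $x_0<1$ or $\Theta=\Theta_0$, then $P_j(N_l\le N_j)=O(\Lambda^{-2})$ for $l\ne1,j$.

**Proof of Lemma 5.**

**A.** By [3.3], the left side is $O(\kappa^{-2}\log\Lambda)=o(\sigma^2)$.

Consequently $\varepsilon_{tj}=o(1)$ uniformly outside a set of $o(\sigma^2)$ trials, and $\mu=nu+o(\sigma^2)$. Summing the tilted probabilities gives

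$$E_jN_l=nz^j_l/D+o(\sigma^2),\qquad l\ge2.\qquad[3.4]$$

**B.** Let $\pi_t(i)$ be the tilted probability that trial $t$ scores $i$.

If $x_0=0$, each non-exceptional trial has variance $\pi_t(1)+O(x^2)$. By [3.4], $\sigma_j^2\sim(k-2)nx\sim\sigma^2$.

Let $x_0>0$, so that $\sigma^2\asymp n$. By [3.4], the sum of the tilted second moments is within $o(n)$ of its value at $\Theta_0$. The tilted mean score of trial $t$ is

$$1-\frac{\theta_1^t-x^2\theta_j^t}{\theta^t\cdot z^j}=\frac dn-\frac{k\kappa}{D}w_1^t+O(|w_1^t-xw_j^t|).$$

Using A and $\sum_tw_1^t=o(n)$, we obtain

$$\sigma_j^2=\sigma^2-\frac{k^2\kappa^2}{D^2}\sum_t(w_1^t)^2+o(n).\qquad[3.5]$$

Outside $o(n)$ trials, $w_l^t=w_1^t/x+o(1)$ for all active $l$. Every entry of $w^t$ is at least $-1/k$, and the entries sum to zero. Applying the lower bound first to an active cell and then to the $k-1-\nu$ inactive cells gives

$$-x/k-o(1)\le w_1^t\le(k-1-\nu)x/k+o(1).$$

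The average of $w_1^t$ tends to zero, so the average of its square is at most $(k-1-\nu)x^2/k^2+o(1)$. Since $\sigma^2\ge n(k-2)x/D^2$ and $x\kappa^2\le1/2$,

$$1-\frac{\sigma_j^2}{\sigma^2}\le\frac{(k-1-\nu)x\kappa^2}{k-2}+o(1)\le\frac{k-1-\nu}{k-1}+o(1).$$

**C.** By [3.2], we must show that

$$E_j[x^{d-Y_j};\,Y_j\le d]=\frac{\varphi(\zeta_j)+o(1)}{\kappa\sigma_j}.\qquad[3.6]$$

Let $x_0=1$. The function $x^{d-y}1\{y\le d\}$ has total variation 2. By the Berry-Esseen theorem, the expectation equals

$$\sigma_j^{-1}\int_0^\infty x^y\varphi(\zeta_j-y/\sigma_j)\,dy+O(\sigma_j^{-1}).$$

This gives [3.6], because $\kappa\to0$ and $\kappa\sigma_j\to\infty$.

Let $x_0<1$. By A, all but $o(n)$ trials have $\theta_1^t\ge\kappa/(2k)$. Also $\sum_t(1-\theta_1^t-\theta_j^t)\sim n(k-2)/k$. Therefore

$$\sum_t\pi_t(0)\pi_t(1)\ge x\sum_t\theta^t_1(1-\theta^t_1-\theta^t_j)\ge c_0\sigma_j^2.$$

It follows that $|E_je^{i\omega Y_j}|\le e^{-c_0\sigma_j^2\omega^2}$ for $|\omega|\le\pi$. The central limit theorem and dominated convergence in the inversion formula give

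$$\sigma_jP_j(Y_j=y)=\varphi\big((y-E_jY_j)/\sigma_j\big)+o(1),$$

uniformly in integers $y$. Summing with geometric weights proves [3.6].

**D.** By [3.4], $N_l-N_j$ has tilted variance $O(\sigma^2)$ and tilted mean $nx\kappa/D+o(\sigma^2)$. At $\Theta_0$ the mean is exactly $nx\kappa/D$. In both cases it is at least $c_0\kappa\sigma^2$, and Chebyshev's inequality applies. ∎

**Remark 3.1.** The proofs of [3.6] and D remain valid if two trials are deleted or replaced. Also, [3.6] remains valid if $d$ is changed there by a bounded integer. These operations change the means, variances and sums used above by $O(1)$.

**Proof of Theorem 1.**

If $r>n-k$, then $N_1\geq r+1$ forces an empty cell, so $\tau_r(\Theta)=P(N_1\le r)$. For $n\ge k$ we have $r\ge n/k\ge\mu_1$. Then [3.1] follows from [1.2] and the monotonicity of binomial tails.

Suppose the theorem false. By compactness there is a sequence $n\to\infty$, with $r\le n-k$ and $\liminf\tau_r(\Theta_0)\ge1/2$, for which some minimizer $\Theta$ differs from $\Theta_0$. By Lemma 1, there are a pair of trials and a unit $v\in H$, depending on $n$, with

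$$Q(v)\le0.\qquad[3.7]$$

We pass to subsequences freely and contradict [3.7] in each of three cases.

**A. The case $r/\sqrt n\to c<\infty$.**

Put $K=K(c)$, so that $\tau_r(\Theta_0)\to P(G\in K)\ge1/2$. We may assume that

$$\mu/n\to p,\qquad(\mu_j-\mu_1)/\sqrt n\to\delta_j\in[0,\infty],$$

and that $\mathrm{Cov}(N)/n$ converges. Then $(N-\mu)/\sqrt n$ tends in law to a centered Gaussian vector $T$ with covariance at most $\mathrm{diag}(p)$.

Let $J=\{j\ge2:\delta_j<\infty\}$. For $j\in J$ we have $p_j=p_1\le1/k$. Set the coordinates of $T$ outside $J\cup\{1\}$ to zero, and let $V$ be the orthogonal projection of the result on $H$. Then $\mathrm{Cov}\,V\le I/k$, and minimality gives

$$P(G\in K)\ge\liminf\tau_r(\Theta)\ge P(T_1-T_j<c+\delta_j,\ j\in J)\ge P(V\in K).\qquad[3.8]$$

By Lemma 3.A, $V$ has the law of $G$. Thus $\mathrm{Var}(V_1-V_j)=2/k$ for all $j\geq2$, which forces $J=\{2,\dots,k\}$ and $p=u$. Equality in [3.8] then forces every $\delta_j=0$, so $\mu=nu+o(\sqrt n)$. Finally,

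$$\mathrm{Var}(N_1-N_j)=\mu_1+\mu_j-\sum_t(w_1^t-w_j^t)^2$$

shows that $\sum_t|w^t|^2=o(n)$. Lemmas 4 and 3.B now contradict [3.7].

**B. The case $r/\sqrt n\to\infty$, $d\to\infty$.**

At $\Theta_0$, split $W_j\cap W_l$ according as $N_l\le N_j$ or $N_j<N_l$. By [3.2] and Lemma 5.D, its probability is $O(\Gamma/\Lambda^2)$. So Lemma 5.C gives

$$1-\tau_r(\Theta_0)\sim(k-1)\varphi(0)\Gamma/\Lambda.$$

At $\Theta$, an inactive $j$ has $P(N\in W_j)\le\Gamma/\Lambda^2$. By minimality, some cell is active. The union bound and Lemma 5 then give

$$(k-1)\varphi(0)\le\sum_{j\text{ active}}R_j\varphi(\zeta_j)\frac{\sigma}{\sigma_j}+o(1)\le\sqrt{\nu(k-1)}\,\varphi(0)+o(1).$$

Hence $\nu=k-1$, and for every $j\geq2$,

$$R_j\to1,\qquad\zeta_j\to0,\qquad\sigma_j/\sigma\to1,\qquad\max_t|\varepsilon_{tj}|\to0.\qquad[3.9]$$

The last limit follows from [3.3].

*B1. Suppose $x_0<1$.* Apply [3.2], [3.6], [3.9] and Remark 3.1 to the $n-2$ trials forming $X$. With $\beta=(k/D)^2\varphi(0)\Gamma/\Lambda$, we get

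$$P(X+e_a+e_b\in W_j)\sim\beta z^j_az^j_b.$$

By Lemma 5.D, the part of this event on which $X_l\le X_j$ for some $l\neq1,j$ has relative probability $O(1/\Lambda)$. Overlaps are therefore negligible, and $Q_{ab}\sim\beta\sum_jz_a^jz_b^j$. Since $v\cdot z^j=\kappa(v_1-xv_j)$,

$$Q(v)/\beta=\kappa^2\sum_{j\ge2}(v_1-xv_j)^2+o(v_1^2+x^2).$$

The sum equals $(k-1+2x)v_1^2+x^2\sum_{j\ge2}v_j^2$, which is at least $v_1^2+x^2$. Thus $Q(v)>0$ for large $n$.

*B2. Suppose $x_0=1$.* Lemma 5.A, applied to every $j$, gives $\sum_t|w^t|^2=o(n)$. So all but $o(n)$ trials are eligible for marking. By [3.9] and Remark 3.1,

$$P(N'\in W_j)\sim\varphi(0)\Gamma/\Lambda\quad\text{for all }j\geq2.$$

Tilt the joint law of marks and outcomes by $x^{Y_j}$, computed from $N'$, and again call the result $P_j$. The trials remain independent, and $dP/dP_j\le2\Gamma$ on $\{N'\in W_j\}$. An eligible trial is marked with probability $1/(2+2\varepsilon_{tj})=1/2+o(1)$, and a marked trial has law $z^j/D$. Hence $P_j(m<n/3)\le e^{-c_0n}$. The subtracted term in [2.2] is therefore at most

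$$k^2E\big[1_W(N')/(m-1)\big]=O\big(\Gamma/(n\Lambda)\big).$$

Choose $j$ with $|v_1-v_j|\ge c_0$. Under $P_j$, the variable $v\cdot U$ has variance $O(n)$ and mean asymptotic to $n\kappa(v_1-xv_j)/(2D)$. So $|v\cdot U|\ge c_0n\kappa$ outside an event of $P_j$-probability $O(1/(n\kappa^2))=O(\Lambda^{-2})$. This event meets $\{N'\in W_j\}$ in $P$-probability $O(\Gamma/\Lambda^2)$.

Thus the positive term in [2.2] is at least $c_0\kappa^2\Gamma/\Lambda$. Since $n\kappa^2\to\infty$, again $Q(v)>0$.

**C. The case of constant $d\ge k-1$.**

Put $y_t=k\theta_1^t+k/n$. Minimality, and Markov's inequality applied to $n^{N_1-n}$, give

$$\binom nd k^{-n}\le P(N\in W)\le P(n-N_1\le d)\le n^dk^{-n}\prod_ty_t.$$

The first term is the probability of $(n-d,d,0,\dots,0)$ at $\Theta_0$. Since $\sum_t(y_t-1)=k-k\Delta$, we obtain

$$k\Delta+\sum_t(y_t-1-\log y_t)=O(1).$$

Hence $\Delta=O(1)$, $\sum_t(w_1^t)^2=O(1)$ and $\min_t\theta_1^t\ge c_0$. The ratios $\theta_j^t/\theta_1^t$ are therefore bounded, and their sum over $t$ is $n+O(\sqrt n)$.

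Let $\Pi$ be the product of the $\theta_1^t$ over the trials forming $X$. For each fixed $i=(i_2,\dots,i_k)$, with $|i|=\sum i_j$ and $i!=\prod i_j!$,

$$P(X_j=i_j\text{ for all }j\ge2)\sim\Pi\,n^{|i|}/i!.$$

A sample with frequencies $i$ in cells $2,\dots,k$ lies in $W$ exactly when $|i|+\min i\le d$. The leading terms have $|i|=d$ and $\min i=0$. Thus, for $j,l\ge2$,

$$Q_{11}\sim\Pi n^d\omega_0,\quad Q_{1j}=\Pi n^{d-1}(\omega_1+o(1)),\quad Q_{jl}=\Pi n^{d-2}(\omega_{jl}+o(1)).$$

Here $\omega_0>0$, $\omega_1$ does not depend on $j$, and

$$\omega_{jl}=\sum_{|i|=d-2}\frac{1\{\min(i+e_j+e_l)=0\}}{i!}.$$

By symmetry, $\omega_{jl}$ depends only on whether $j=l$. Every $i$ counted in $\omega_{23}$ is counted in $\omega_{22}$. Since $d-2\ge k-3$, there is an $i$ with $i_3=0$ and $i_4,\dots,i_k\ge1$, and it is counted only in $\omega_{22}$. So $\omega_{22}>\omega_{23}$.

Put $b=nv_1$, so that $\sum_{j\ge2}v_j=-b/n$. Then

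$$\frac{Q(v)}{\Pi n^{d-2}}=(\omega_0+o(1))\,b^2+(\omega_{22}-\omega_{23}+o(1))\sum_{j\ge2}v_j^2>0.$$

This contradicts [3.7] and completes the proof. ∎

We now show that the condition on the level is needed.

**Theorem 2.**

A) Fix $k\ge3$ and $\alpha<\sqrt2-1$. For all large $n$, inequality [3.1] fails at every $r$ with $\tau_r(\Theta_0)\le\alpha$.

B) Fix $0<\alpha<1/2$, and let $r_\alpha$ be the least $r\ge0$ with $\tau_r(\Theta_0)\ge\alpha$. Then

$$\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \min_{\Theta\text{ admissible}}\tau_{r_\alpha}(\Theta)=0.$$

**Proof of Theorem 2.**

Let $Z_1,\dots,Z_k$ be independent standard normal variables and $M=\max_{j\ge2}Z_j$. The variable $\sqrt k\max_{j\ge2}(G_1-G_j)$ has the law of $Z_1+M$. Denote its density by $f$.

**A.** Differentiating the convolution gives

$$(\log f)''(t)=-1+\mathrm{Var}(M\mid Z_1+M=t).$$

The conditional density is proportional to $\varphi(y)\Phi(y)^{k-2}\varphi(t-y)$, whose logarithm has second derivative at most $-2$. By the variance inequality of Brascamp and Lieb (1976), its variance is at most $1/2$. Thus $-1\le(\log f)''\le-1/2$.

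The mass to the left of the mode is consequently at least $\sqrt{\pi/2}\,\max f$, and the mass to the right is at most $\sqrt\pi\max f$. So the left mass is at least $\sqrt2-1$.

Take any sequence $n\to\infty$ with $\tau_r(\Theta_0)\le\alpha$. Along a subsequence, $r/\sqrt n\to c$, and $\sqrt k\,c$ lies strictly left of the mode. For $v=e_1-u$, Lemma 4 gives, at $\Theta_0$,

$$nQ(v)\to-kf'(\sqrt k\,c)<0.$$

By Lemma 1.A, replacing two rows by $u\pm\varepsilon v$, with $\varepsilon>0$ small, lowers the tail.

**B.** For $k>1/\alpha$, we have $r_\alpha/\sqrt{n/k}\to c_k$, where $P(Z_1+M\le c_k)=\alpha$. Let $h=\lfloor n/k\rfloor$ trials fall surely in cell 1, and let the rest be uniform on the other cells. This array is admissible. Its tail is exactly the weight $q_{n,k,r_\alpha}(h)$ of Gastaldi (2005, [3.14]). As $n\to\infty$, it tends to $P(M-\bar Z\le c_k)$, where $\bar Z$ is the average of $Z_2,\dots,Z_k$.

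As $k\to\infty$, both $M-EM$ and $\bar Z$ tend to zero in probability. Hence $c_k-EM\to\Phi^{-1}(\alpha)<0$, and the probability tends to zero. ∎

**Remark 3.2.** Let $\alpha_k^*$ be the infimum of the constants $\alpha_k$ for which Theorem 1 holds. The two theorems give

$$\sqrt2-1\le\alpha_k^*<1/2,\qquad\alpha_k^*\to1/2\quad(k\to\infty).$$

**Remark 3.3.** The bound $n_0$ must grow with $k$. Take $k\ge4$, $2\le n\le k/2$ and $r=0$. The tail is then $P(N_1=0)$, which equals $(1-1/k)^n>1/2$ at $\Theta_0$. Now give cell 1 probability $n/k$ in one trial and zero in the others, sharing the remainder of each row equally. This admissible array has the smaller tail $1-n/k$.

## 4. DISCUSSION

***All the comparisons are needed.*** Let $J$ be a nonempty proper subset of $\{2,\dots,k\}$, and consider the tail

$$P(N_1\le N_j+r\text{ for all }j\in J).$$

Let $n$ be even and $r/n\to\rho\in(0,1)$, so that $0<x_0<1$. Fix a small $\varepsilon>0$ and a cell $l\notin J\cup\{1\}$. Define $w$ by

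$$w_1=x\varepsilon,\qquad w_j=\varepsilon\ \ (j\in J),\qquad w_l=-(x+|J|)\varepsilon,$$

with all other entries zero. Take half the rows equal to $u+w$ and half equal to $u-w$.

For $j\in J$ we have $R_j=1$ and $\zeta_j=0$, while $\lim\sigma_j/\sigma<1$ by [3.5]. By Lemma 5.C-D, the probability of a wrong selection exceeds its value at $\Theta_0$ by a factor tending to $\lim\sigma/\sigma_j>1$. Thus the analogue of Theorem 1 is false for every such $J$, even at levels tending to one.

***Tails of irregular shape.*** On the scale $\sqrt n$, with the mean fixed, the method needs only convexity and the absence of lines.

**Theorem 3.**

Let $K$ be as in Lemma 3. For all $n\ge n_0(k,K)$, the array $\Theta_0$ is the unique minimizer of $P((N-nu)/\sqrt n\in K)$ among arrays with $\mu=nu$.

**Proof of Theorem 3.**

Along a sequence of minimizers, every subsequential Gaussian limit has covariance at most $I/k$. By Lemma 3.A, its covariance equals $I/k$. Since

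$$\mathrm{tr}\,\mathrm{Cov}\,N=n(1-1/k)-\sum_t|w^t|^2,$$

Lemma 4 applies, with $W$ the complementary event. By Lemma 3.B, $Q$ is positive definite for every pair of trials once $n$ is large. By Lemma 1.A all rows are equal, and hence equal to $u$. ∎

We have not obtained an explicit $n_0(k)$, the exact value of $\alpha_k^*$, or the minimizing arrays below that level.

## 5. HISTORICAL BACKGROUND

Gupta and Nagel (1967) introduced the rule and conjectured that the equal probability configuration is least favorable for identical trials. Chen (1985) proved the corresponding statement for an inverse sampling procedure.

Gastaldi (2005) presents a proof of the conjecture, which we do not use. The proof of its Lemma 3 asserts that equalizing two competing probabilities lowers the tail. However, for $n=k=3$ and $r=0$ the tail is $(1-\theta_1)^3+6\theta_1\theta_2\theta_3$, which such an equalization raises. Theorem 1 includes an independent proof of the conjecture for $n\ge n_0(k)$ and levels at least $1/2$.

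The closest earlier result on non-identical trials is that of Hoeffding (1956), from whom we take the device of varying two trials at a time. It was refined by Gleser (1975); see also the survey of Tang and Tang (2023). These comparisons concern a single count. The theorem of Egorychev (1981) and Falikman (1981) on permanents is an exact multivariate comparison, for $n=k$, $\mu=nu$ and the single outcome $(1,\dots,1)$. We know of no earlier treatment of [1.1] for non-identical trials.

For symmetric convex sets, the weak form of Lemma 3.A follows from Anderson (1955). Combining Ehrhard's inequality with a supporting line is the idea behind Kwapień's (1994) comparison of medians and means. Lemma 5.C follows the tilting method of Bahadur and Ranga Rao (1960). Marking trials adapts the extraction of a Bernoulli part used by McDonald (1979).

## 6. A STATISTICALLY INTUITIVE ARGUMENT

The following observations are informal and are not used in the proofs.

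*Observation 1.* At a fixed mean, unequal rows make the frequencies less variable, so passing to identical trials resembles adding noise. On the probit scale, the probability of a convex set is concave under translation. Since $\Phi$ is concave above level $1/2$, noise is harmful there, and identical trials are the worst case.

*Observation 2.* With many cells, the smallest competing frequency is nearly constant. Below level $1/2$, cell 1 is retained only when its own frequency happens to be low. An array that freezes this frequency removes that chance.

## 7. A SPECIFIC ILLUSTRATION

Take $n=4$ and $k=3$. Let $\Theta$ have rows $u,\ u,\ (2/3,1/6,1/6),\ (0,1/2,1/2)$. The last two are $u\pm v$, with $v=(1/3,-1/6,-1/6)$. Direct enumeration gives the following values, where $Q$ refers to the last two trials.

| $r$ | $\tau_r(\Theta_0)$ | Form $Q$ on $H$ | $\tau_r(\Theta)$ |
|---|---|---|---|
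| 0 | $80/162$ | $-4v_2v_3/9$ | $78/162$ |
| 1 | $120/162$ | $(v_1^2+v_2^2+v_3^2)/9$ | $123/162$ |

In both rows $\tau_r(\Theta)=\tau_r(\Theta_0)+Q(v)$, as Lemma 1 requires. For $r=0$ the level is just below $1/2$, the form is indefinite, and unequal trials lower the tail. For $r=1$ the form is positive definite, and they raise it.
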